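# Short proofs of convergence and of rates for feasible directions with nonlinear approximants

Claude

*Autonomous unpublished manuscript*

Oettli [1] extended the method of feasible directions to programs with a compact family of constraints, the direction being computed from nonlinear approximants. His main results are a convergence theorem and a theorem on the rate of convergence (Theorems 2 and 3 of [1]). The first needs only continuity, together with convexity and first-order accuracy of the approximants at the cluster point. The second concerns convex programs with a Slater point, a bounded level set and quadratic bounds on the approximation error.

We prove both at full strength. Each proof inserts one comparison point into the direction problem and then estimates one trial step of the line search. We use no limiting direction problem, no perturbation function, no multipliers and no result of [1].

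## 1. The problem and the optimality condition

We study

$$\text{(P)}\qquad \min\{F(x)\mid x\in S\},\qquad S=\{x\in C\mid f_t(x)\le 0\ \ \forall t\in T\}.$$

At a point $x\in S$, the functions $F$ and $f_t$ are approximated by $\Phi(x,\cdot)$ and $\varphi_t(x,\cdot)$. The standing hypothesis is:

**(A1)** The set $C\subset\mathbb R^n$ is closed and convex, and $T$ is a compact metric space. The functions $F(x)$, $f_t(x)$, $\Phi(x,\xi)$, $\varphi_t(x,\xi)$ are jointly continuous on $C$, $T\times C$, $S\times C$, $T\times S\times C$ respectively.

At a single point $\hat x\in S$ we may also require:

**(A2)** The functions $\Phi(\hat x,\cdot)$ and $\varphi_t(\hat x,\cdot)$ are convex and take the values $F(\hat x)$ and $f_t(\hat x)$ at $\hat x$. As $\xi\to\hat x$ in $C$,

$$|\Phi(\hat x,\xi)-F(\xi)|=o(|\xi-\hat x|),\qquad \sup_{t\in T}|\varphi_t(\hat x,\xi)-f_t(\xi)|=o(|\xi-\hat x|).$$

The optimality condition of [1] is that no $\eta$ satisfies

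$$\eta\in C,\qquad \Phi(\hat x,\eta)<F(\hat x),\qquad \varphi_t(\hat x,\eta)<0\ \text{ for all }t\text{ with }f_t(\hat x)=0. \tag{1}$$

## 2. The iteration and its convergence

Let $\alpha,\beta>0$ and $x^0\in S$. Given $x^k\in S$, put

$$T^k=\{t\in T\mid f_t(x^k)\ge-\alpha\},\qquad H^k(\xi)=\max\{\Phi(x^k,\xi)-F(x^k),\ \varphi_t(x^k,\xi)\ (t\in T^k)\}.$$

Take for $\xi^k$ any solution of the direction problem

$$\min\{H^k(\xi)\mid \xi\in C,\ |\xi-x^k|\le\beta\}, \tag{2}$$

and for $x^{k+1}$ any solution of

$$\min\{F(x)\mid x\in[x^k,\xi^k]\cap S\}. \tag{3}$$

In both problems a continuous function is minimized over a nonempty compact set, so the iteration is well defined.

**Theorem 1** ([1, Theorem 2]). *Assume (A1), and let $\hat x$ be a cluster point of $\{x^k\}$. Then $\hat x\in S$. If (A2) holds at $\hat x$, then (1) has no solution.*

The idea is to pass to the limit one index at a time, keeping every index with $f_t(\hat x)>-\alpha$ and not just the active ones. Each index then has a fixed margin, either from the direction problem or from $\alpha$.

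**Proof.** The set $S$ is closed, so $\hat x\in S$. By (3) the values $F(x^k)$ do not increase, so

$$F(x^k)\ge F(\hat x)\qquad\text{for all }k. \tag{4}$$

To treat the objective like a constraint, form $T_*$ by adding an isolated point $*$ to $T$, and set

$$f_*(x)=F(x)-F(\hat x),\qquad \varphi_*(x,\xi)=\Phi(x,\xi)-F(x).$$

Then $f_*(\hat x)=0$, and the requirements of (A1) and (A2) on $f_t,\varphi_t$ hold for $t\in T_*$. Suppose that $\eta$ solves (1).

— *The comparison point.* The open sets

$$\{t\in T_*\mid (1/s-1)f_t(\hat x)+\varphi_t(\hat x,\eta)<0\},\qquad 0<s<1,$$

grow as $s$ decreases, and by (1) they cover $T_*$. By compactness they equal $T_*$ for all small $s$. Fix such an $s$ for which $z=\hat x+s(\eta-\hat x)$ satisfies $|z-\hat x|<\beta$. Convexity gives $\varphi_t(\hat x,z)\le(1-s)f_t(\hat x)+s\varphi_t(\hat x,\eta)<0$ on $T_*$, so

$$\varepsilon:=-\max_{t\in T_*}\varphi_t(\hat x,z)>0 .$$

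Since $|\xi^k-x^k|\le\beta$, we may let $k$ run through a subsequence on which $x^k\to\hat x$ and $\xi^k\to\hat\xi\in C$. Fix $t\in T_*$ with $f_t(\hat x)>-\alpha$. For large $k$ we have $t\in T^k\cup\{*\}$, and $z$ is admissible in (2). Hence

$$\varphi_t(x^k,\xi^k)\le H^k(\xi^k)\le H^k(z)\le\max_{u\in T_*}\varphi_u(x^k,z).$$

In the limit, $\varphi_t(\hat x,\hat\xi)\le-\varepsilon$.

— *The trial step.* Let $y=\hat x+\lambda(\hat\xi-\hat x)$ with $0<\lambda<1$. By (A2), uniformly in $t\in T_*$,

$$f_t(y)\le(1-\lambda)f_t(\hat x)+\lambda\varphi_t(\hat x,\hat\xi)+o(\lambda)\le
\begin{cases}-\lambda\varepsilon+o(\lambda)&\text{if } f_t(\hat x)>-\alpha,\\ -\alpha+O(\lambda)&\text{otherwise.}\end{cases}$$

Thus $\max_{t\in T_*}f_t(y)<0$ for a small fixed $\lambda$. By continuity the same inequality holds at $y^k=x^k+\lambda(\xi^k-x^k)$ for large $k$ in the subsequence. So $y^k$ is admissible in (3), and $F(x^{k+1})\le F(y^k)<F(\hat x)$. This contradicts (4). q.e.d.

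Arguing indirectly along a subsequence is the classical pattern for such methods (compare [2], [3]), and the final contradiction is the one used in [1]. What has been removed is the middle of that proof: a uniform inclusion of index sets, the minimality of $\hat\xi$ in a limiting direction problem, and two applications of a separate descent lemma.

The necessity of the optimality condition, from which [1] starts, now follows as a corollary. If $\hat x$ solves (P) and satisfies (A2), then the constant sequence $x^k=\hat x$ is a run of the method, so (1) has no solution.

## 3. The rate of convergence in the convex case

In this section we assume (A1) and the following.

**(A3)** The functions $F$, $f_t$, $\Phi(x,\cdot)$, $\varphi_t(x,\cdot)$ are convex, and $\Phi(x,x)=F(x)$, $\varphi_t(x,x)=f_t(x)$, for all $x\in S$, $t\in T$. The set $S_0=\{x\in S\mid F(x)\le F(x^0)\}$ is bounded. Some $\tilde x\in C$ satisfies $f_t(\tilde x)<0$ for all $t\in T$.

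In [1], (A2) is also required at all cluster points. We shall not need this. The further hypotheses of [1] are listed below. Each is understood for all $x\in S$, $\xi\in C$, $t\in T$, with constants $\mu\ge0$, $0<m\le1$, $M\ge0$, $\nu\ge 0$.

- (i) $\Phi(x,\xi)-\mu|\xi-x|^2$ is convex in $\xi$.
- (ii) $\varphi_t(x,\xi)\le f_t(\xi)+\mu|\xi-x|^2$.
- (iii) $\Phi(x,\xi)\le F(\xi)+(1-m)\mu|\xi-x|^2$.
- (iv) $F(\xi)\le\Phi(x,\xi)+M|\xi-x|^2$ and $f_t(\xi)\le\varphi_t(x,\xi)+M|\xi-x|^2$.
- (v) $\Phi(x,\xi)-\nu|\xi-x|^2$ and $\varphi_t(x,\xi)-\nu|\xi-x|^2$ are convex in $\xi$.

For $\nu=0$, condition (v) is part of (A3).

The compact set $S_0$ contains all iterates and a solution $\bar x$ of (P). Write

$$\delta^k=F(x^k)-F(\bar x),\qquad \tau^k=H^k(\xi^k).$$

Choose $\sigma>0$ with $f_t(\tilde x)\le-\sigma$ on $T$. Let $B=F(\tilde x)-F(\bar x)\ge0$, and let $R$ be the diameter of $S_0\cup\{\tilde x\}$. Fix $s>0$ so small that

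$$sR\le\beta,\qquad 2s(\delta^0+\mu R^2)\le\sigma,\qquad 2sB\le(m-2s)\sigma. \tag{5}$$

In particular $s\le\frac12$.

**Lemma 1.** *Under (i)–(iii), $\tau^k\le-s^2\delta^k$ for every $k$.*

**Proof.** Write $x=x^k$ and $\delta=\delta^k$. For $0\le\theta\le1$ put

$$y=\bar x+\theta(\tilde x-\bar x),\qquad q=\mu|y-x|^2,\qquad D=\delta+q.$$

The quantity $D$ depends continuously on $\theta$, and $0\le 2sD\le\sigma$ by (5). By the intermediate value theorem we can fix $\theta$ with $\sigma\theta=2sD$. Convexity and (5) then give

$$f_t(y)\le-\sigma\theta=-2sD,\qquad F(y)-F(x)\le-\delta+\theta B\le-\delta+(m-2s)D.$$

The comparison point is $z=x+s(y-x)$. It is admissible in (2) because $sR\le\beta$. By (ii) and $f_t(x)\le0$, every $t\in T$ satisfies

$$\varphi_t(x,z)-s^2q\le f_t(z)\le sf_t(y)\le-2s^2D.$$

By (i), then (iii), and finally $\delta+mq\ge mD$,

$$\Phi(x,z)-F(x)-s^2q\le s\big(\Phi(x,y)-F(x)-q\big)\le s\big(F(y)-F(x)-mq\big)\le-2s^2D.$$

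Therefore $\tau^k\le H^k(z)\le s^2q-2s^2D\le-s^2\delta$. q.e.d.

Moving from a solution towards a Slater point is a familiar device, used for instance in Robinson's error bound [4]. Here the length of the move is matched to $D$, so that one point absorbs the quadratic errors of both the objective and the constraints. This replaces Lemmas 2 and 3 of [1]. Those use a perturbation function, the Kuhn–Tucker theorem, and a lower bound on a multiplier that itself depends on the convergence theorem.

The next estimate is essentially the computation in Lemma 4 of [1], with its two cases merged. By compactness there is $b\ge0$ such that $f_t(\xi)\le b$ for all $t\in T$ and all $\xi\in C$ within distance $\beta$ of $S_0$. Put $\lambda_0=\alpha/(\alpha+b)$.

**Lemma 2.** *Assume (iv) and (v). If $0\le\lambda\le\lambda_0$ and*

$$e:=\lambda\tau^k+\lambda\big((M+\nu)\lambda-\nu\big)|\xi^k-x^k|^2\le0,$$

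*then $\delta^{k+1}\le\delta^k+e$.*

**Proof.** Let $d=\xi^k-x^k$ and $y=x^k+\lambda d$. For $t\notin T^k$, convexity gives $f_t(y)\le-(1-\lambda)\alpha+\lambda b\le0$. For $t\in T^k$, conditions (iv) and (v) give

$$f_t(y)\le(1-\lambda)f_t(x^k)+\lambda\varphi_t(x^k,\xi^k)-\nu\lambda(1-\lambda)|d|^2+M\lambda^2|d|^2\le e\le0 .$$

Hence $y$ is admissible in (3). The same computation with $F,\Phi$ in place of $f_t,\varphi_t$ gives $F(y)-F(x^k)\le e$. q.e.d.

**Theorem 2** ([1, Theorem 3]). *Assume (A1), (A3) and (i)–(iv).*

*a) There is $\rho>0$ such that $\delta^{k+1}\le(1-\rho\delta^k)\delta^k$ for all $k\ge0$.*

*b) If (v) also holds with some $\nu>0$, there is $\rho>0$ such that $\delta^{k+1}\le(1-\rho)\delta^k$ for all $k\ge0$.*

**Proof.** a) Choose $c>0$ with $c\delta^0\le\lambda_0$ and $2cM\beta^2\le s^2$. In Lemma 2 take $\nu=0$ and $\lambda=c\delta^k$. By Lemma 1,

$$e\le c\delta^k\big(-s^2\delta^k+cM\beta^2\delta^k\big)\le-\tfrac12cs^2(\delta^k)^2 .$$

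So $\rho=cs^2/2$ serves.

b) Take $\lambda=\min\{\lambda_0,\ \nu/(M+\nu)\}$. Then $e\le\lambda\tau^k\le-\lambda s^2\delta^k$, and $\rho=\lambda s^2$ serves. q.e.d.

The two variants of the method mentioned in [1] are covered as well. All proofs remain valid if $T^k$ is replaced by $T$. For compact $C$, omitting the bound in (2) amounts to taking $\beta>\operatorname{diam}C$.

For smooth programs, linear rates of related methods are due to Pironneau and Polak [5] and, with infinitely many constraints, to Polak and He [6]. A recent convergence analysis for a trust-region relative, with finitely many smooth constraints, is given in [7].

## References

[1] W. Oettli, *The principle of feasible directions for nonlinear approximants and infinitely many constraints*, Symposia Mathematica 19 (1976). The copy used here lacks the title page and several displays. Author and title are quoted from memory, and the definition of the iteration is restored from its use in the proofs.

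[2] G. Zoutendijk, *Methods of Feasible Directions*, Elsevier, Amsterdam, 1960.

[3] D. M. Topkis and A. F. Veinott, Jr., On the convergence of some feasible direction algorithms for nonlinear programming, *SIAM J. Control* 5 (1967), 268–279.

[4] S. M. Robinson, An application of error bounds for convex programming in a linear space, *SIAM J. Control* 13 (1975), 271–273.

[5] O. Pironneau and E. Polak, *Rate of convergence of a class of methods of feasible directions*, Memorandum ERL-M301, University of California, Berkeley, 1971.

[6] E. Polak and L. He, Unified steerable phase I–phase II method of feasible directions for semi-infinite optimization, *J. Optim. Theory Appl.* 69 (1991), 83–107.

[7] J. Larson, M. Menickelly and L. Zebiane, *A feasible direction method with active-set identification for derivative-free optimization*, arXiv:2610.17101 (2026).
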